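# Local Superlinear Convergence of Riemannian BFGS with Any Lipschitz Vector Transport

Claude

*Autonomous unpublished manuscript*

***Abstract*— We prove that Riemannian BFGS satisfies the Dennis–Moré condition without isometry of the vector transport and without a locking condition. The Hessian approximation is transported by congruence, and the transport need only be Lipschitz at the zero step. For a nondegenerate minimizer with Hölder Hessian and a small enough fixed cap on the step length, one neighborhood gives Q-superlinear convergence, at an explicit rate, for all positive definite initial approximations. Among concave moduli of continuity for the transport, the Lipschitz condition is necessary for this conclusion. Locality is also necessary: a smooth transport can prevent convergence on a strongly convex quadratic. For transport by similarity we prove superlinear convergence under the Wolfe conditions, in a neighborhood that must in general depend on the initial approximation.**

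## I. INTRODUCTION

A quasi-Newton method on a manifold has to carry its Hessian approximation from one tangent space to the next. Gabay [1] used parallel transport. General vector transports [2] are often much cheaper, but the simplest ones, such as orthogonal projection, are not isometries. This paper asks which of them preserve the superlinear convergence of BFGS.

Qi, Gallivan and Absil [3, Theorem 3.3] gave a Riemannian form of the Dennis–Moré criterion [4]; see also [5], [6]. It applies to general vector fields and operator sequences. It presupposes convergence, unit steps and bounded operators, and it does not say whether Riemannian BFGS (RBFGS) meets the criterion. The authors observed that a nonisometric transport performed well and left its analysis open.

In $\mathbb R^n$ the criterion was verified for line-search BFGS by Powell [7] and by Byrd and Nocedal [8]. The closest results on manifolds all use isometric transports. Ring and Wirth [9] also use the differentiated retraction. Huang, Gallivan and Absil [10] impose a locking condition, which ties the transport to the retraction. Huang, Absil and Gallivan [11] remove locking by a cautious update; the reliance of the theory on isometry is discussed in [12]. More recently, Yang [13] works with parallel transport, and Tian *et al.* [14] avoid transport by running Euclidean BFGS in charts.

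We obtain three results.

(i) For RBFGS near a nondegenerate minimizer, the criterion of [3] and its hypotheses on the iteration all become conclusions (Theorem 3.2). This holds for every transport that is Lipschitz at the zero step and every positive definite initial operator, provided that the operator is moved by congruence, the Hessian is Hölder at the minimizer, and steps are capped. On a compact level set, a restart rule adds global convergence of the gradients to zero.

(ii) No weaker concave modulus of continuity of the transport suffices. Without restarts, global convergence can fail even for a smooth transport and the cost $|x|^2/2$ (Theorem 4.2).

(iii) The algorithm in [3] moves the operator by similarity, which agrees with congruence for isometries. With capped Wolfe steps it is also locally superlinear for every Lipschitz transport, but the neighborhood cannot be uniform in the initial operator (Section V).

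The use of a matrix potential follows [8]. Rates of the form $(C/k)^{k/2}$ are known in $\mathbb R^n$ [15], [16], including with line searches and a count of the nonunit steps [17], [18]. Logarithmic measures of the Hessian error appear in [15], [19]. The new step is a pair of one-step inequalities whose constants do not depend on the current Hessian approximation.

Section II defines the algorithm and Section III proves the convergence theorem. Section IV contains the counterexamples, Section V treats similarity, and Section VI specializes to the unit sphere.

## II. A REVIEW OF RBFGS

Let $M$ be a smooth Riemannian manifold of dimension $n$, with metric $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $f$ be a $C^2$ function on $M$. Let $R:TM\to M$ be a $C^2$ *retraction*, so that $R_x(0)=x$ and $\mathrm DR_x(0)=\mathrm{id}$. A *transport* assigns to each $\eta\in T_xM$ a linear map $\mathcal T_\eta:T_xM\to T_{R_x(\eta)}M$, with $\mathcal T_0=\mathrm{id}$. The vector transports of [2], [3] are the smooth ones.

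Fix $0<c_1<1/2$, $c_1<c_2<1$ and a cap $\Delta\in(0,\infty]$. For a descent direction $\eta$ at $x$, call $\alpha>0$ *admissible* if $\|\alpha\eta\|\le\Delta$ and
$$f(R_x(\alpha\eta))\le f(x)+c_1\alpha\langle\operatorname{grad}f(x),\eta\rangle. \tag{1}$$
The cap keeps the line search from jumping out of the basin under study. The strong curvature condition is
$$|\langle\mathcal T_{\alpha\eta}^{-1}\operatorname{grad}f(R_x(\alpha\eta)),\eta\rangle|\le c_2|\langle\operatorname{grad}f(x),\eta\rangle|. \tag{2}$$

**Algorithm 1** RBFGS

Given $x_0$ and a self-adjoint positive definite $\mathcal B_0$, repeat for $k=0,1,\dots$ while $\operatorname{grad}f(x_k)\neq0$:

1. Solve $\mathcal B_k\eta_k=-\operatorname{grad}f(x_k)$.
2. Take $\alpha_k=1$ if this value is admissible and satisfies (2). Otherwise take any admissible $\alpha_k$.
3. Put $x_{k+1}=R_{x_k}(\alpha_k\eta_k)$, $\mathcal T_k=\mathcal T_{\alpha_k\eta_k}$ and
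$$s_k=\mathcal T_k(\alpha_k\eta_k),\qquad y_k=\operatorname{grad}f(x_{k+1})-\mathcal T_k\operatorname{grad}f(x_k).$$
4. With $*$ denoting the adjoint, put
$$\mathcal B_{k+1}\xi=\tilde{\mathcal B}_k\xi-\frac{\langle s_k,\tilde{\mathcal B}_k\xi\rangle}{\langle s_k,\tilde{\mathcal B}_ks_k\rangle}\tilde{\mathcal B}_ks_k+\frac{\langle y_k,\xi\rangle}{\langle y_k,s_k\rangle}y_k, \tag{3}$$
$$\tilde{\mathcal B}_k=(\mathcal T_k^{-1})^*\,\mathcal B_k\,\mathcal T_k^{-1}. \tag{4}$$

The algorithm *breaks down* if $\mathcal T_k$ is singular or $\langle y_k,s_k\rangle\le0$. Otherwise $\mathcal B_{k+1}$ is self-adjoint and positive definite. Step 2 covers Armijo backtracking and weak or strong Wolfe searches that try $\alpha=1$ first. It imposes no lower bound on a nonunit step.

The congruence (4) treats $\mathcal B_k$ as a bilinear form, as in [9]. For isometric $\mathcal T_k$ it coincides with the similarity used in [3],
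$$\tilde{\mathcal B}_k=\mathcal T_k\,\mathcal B_k\,\mathcal T_k^{-1}. \tag{5}$$

## III. CONVERGENCE ANALYSIS

For the field $\operatorname{grad}f$, the criterion of [3] is $D_k\to0$, where
$$D_k=\frac{\|[\mathcal B_k-\mathcal T_{\xi_k}\operatorname{Hess}f(x^*)\mathcal T_{\xi_k}^{-1}]\eta_k\|}{\|\eta_k\|},\qquad \xi_k=R_{x^*}^{-1}(x_k). \tag{6}$$

*Assumption 3.1:* The point $x^*$ is critical and $\operatorname{Hess}f(x^*)$ is positive definite. In a chart centered at $x^*$, let $T(x,\eta)$ be the matrix of $\mathcal T_\eta$ for $\eta\in T_xM$. There are $L>0$ and $\nu\in(0,1]$ such that, for small $x$ and $\eta$,
$$\|\nabla^2f(x)-\nabla^2f(0)\|\le L|x|^\nu$$
and
$$\|T(x,\eta)-I\|\le L|\eta|. \tag{7}$$

Here $|\cdot|$ is the Euclidean norm, and matrices carry the spectral norm. The assumption does not depend on the chart. Every $C^1$ transport satisfies (7), whatever the retraction.

*Theorem 3.2:* Under Assumption 3.1 there are $\Delta_*>0$ and $C>0$ with the following property. For each $\Delta\in(0,\Delta_*]$ there is a neighborhood $U$ of $x^*$ such that Algorithm 1 does not break down for any $x_0\in U$ and any self-adjoint positive definite $\mathcal B_0$. Put
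$$K=1+\sum_{i=1}^n|\log\lambda_i(\mathcal B_0)|,$$
where the $\lambda_i$ are the eigenvalues. Either the algorithm stops at $x^*$, or the following hold.

1. For all $k\ge1$,
$$\operatorname{dist}(x_k,x^*)\le\Big(\frac{CK}{k}\Big)^{k/2}\operatorname{dist}(x_0,x^*). \tag{8}$$
2. At most $CK$ of the $\alpha_k$ differ from $1$, and the eigenvalues of every $\mathcal B_k$ lie in $[e^{-CK},e^{CK}]$.
3. The sequences $D_k$ and $\operatorname{dist}(x_{k+1},x^*)/\operatorname{dist}(x_k,x^*)$ are square summable. In particular, the Dennis–Moré condition holds and the convergence is Q-superlinear.

Neither $U$ nor $C$ depends on $\mathcal B_0$. The theorem therefore applies to a run that arrives near $x^*$ with an arbitrarily bad operator.

The classical proofs bound the trace of $\mathcal B_k$. A nonisometric transport can multiply that trace by $1+O(\|s_k\|)$ at each step, and $\sum\|s_k\|$ is not known in advance to be finite. We use determinants instead.

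### A. Local Estimates

Normalize the chart so that $\nabla^2f(0)=I$, and take $f(0)=0$. Throughout this section, constants depend only on $M,f,R,\mathcal T,c_1,c_2$ and the chart. On a small ball about $0$,
$$|x|^2/4\le f(x)\le|x|^2,\qquad |x|/2\le|\nabla f(x)|\le2|x|. \tag{9}$$
Since $R_x(p)=x+p+O(|p|^2)$ and $\nabla f(x)=O(|x|)$, Taylor's formula gives
$$f(R_x(p))-f(x)=\nabla f(x)^Tp+\Big[\tfrac12+O\big((|x|+|p|)^\nu\big)\Big]|p|^2. \tag{10}$$
Choose $\Delta_*$ so that, for small $x$ and $\|p\|\le\Delta_*$, the point $R_x(p)$ lies in this ball and the bracket is at least $1/4$. Fix $\Delta\le\Delta_*$. By (9) and induction, any sequence of admissible steps from a small enough $x_0$ satisfies
$$|x_k|\le2|x_0|. \tag{11}$$

Let $G(x)$ be the matrix of the metric. For a descent direction $\eta$ at $x\ne0$ and a step $p=\alpha\eta$, write
$$\varepsilon=|x|^\nu,\quad g=\nabla f(x),\quad u=\eta/|\eta|,\quad\gamma=-g^Tu>0,\quad q=\gamma/|\eta|,$$
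$$x_+=R_x(p),\quad g_+=\nabla f(x_+),\quad T=T(x,p),$$
$$s=Tp,\qquad y=g_+-G(x_+)TG(x)^{-1}g.$$
Thus $y$ represents the covector $\langle y_k,\cdot\rangle$. We represent $\mathcal B_k$ by the matrix $B_k=G(x_k)\mathcal B_k$. For the direction of Algorithm 1 we then have $B\eta=-g$ and $q=u^TBu$.

*Lemma 3.3:* There is $\beta>0$ such that the following hold for all small enough $x\neq0$ and all descent directions $\eta$.

(a) If $\alpha$ is admissible, then $|p|\le4\gamma\le8|x|$.

(b) If $|p|\le4\gamma$, then $T$ and $G(x_+)TG(x)^{-1}$ are $I+O(\varepsilon)$. Each of $s$, $y$, $T^Ty$, $g_+-g$ and $T^Tg_+-g$ equals $p+O(\varepsilon|p|)$. Moreover,
$$\langle\mathcal T_p^{-1}\operatorname{grad}f(x_+),u\rangle=-\gamma+(1+O(\varepsilon))|p|. \tag{12}$$

(c) If $|q-1|\le\beta$, then $\alpha=1$ is admissible and satisfies (2).

*Proof:* By (1) and (10), $|p|^2/4\le(1-c_1)\gamma|p|$. Together with (9), this gives (a).

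In (b), the vectors $p,x_+,g,g_+$ are $O(|x|)$. Integrating the Hessian from $x$ to $x_+$ gives $g_+-g=p+O(\varepsilon|p|)$. By (7), the matrices $T$ and $G(x_+)TG(x)^{-1}$ and their inverses are $I+O(|p|)$. Applying one of them, or its transpose, to a vector of size $O(|x|)$ changes that vector by $O(\varepsilon|p|)$. This proves (b), since the left side of (12) is $u^TG(x)T^{-1}G(x_+)^{-1}g_+$.

For (c), take $\beta\le1/2$. Then $|\eta|\le2\gamma$, so $\|\eta\|\le\Delta$ for small $x$. By (10) and (12), conditions (1) and (2) at $\alpha=1$ read
$$\tfrac12+O(\varepsilon)\le(1-c_1)q,\qquad|1-q+O(\varepsilon)|\le c_2q.$$
Both hold for small $\beta$ and $\varepsilon$. ∎

By (b), $T$ is invertible and $y^Ts>0$, so there is no breakdown near $x^*$.

We record two further consequences, neither of which requires $B_k$ to be symmetric. The transported Hessian in (6) has matrix $G(x_k)^{-1}+O(\varepsilon_k)$. If $\alpha_k=1$, then $g_{k+1}=(I-B_k)\eta_k+O(\varepsilon_k|\eta_k|)$ and $|\eta_k|\le8|x_k|$. Hence
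$$D_k=O(d_k),\quad\text{and}\quad\frac{|x_{k+1}|}{|x_k|}=O(d_k)\ \text{ if }\alpha_k=1, \tag{13}$$
where $d_k=|(B_k-I)u_k|+\varepsilon_k$.

### B. Two Potentials

For a symmetric positive definite matrix $B$ with eigenvalues $\lambda_i$, define
$$\Psi(B)=\log\frac{\det(I+B)^2}{4^n\det B}=\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i},$$
$$Q(B,g)=\det(I+B)\;g^T(I+B)^{-1}g.$$
The function $\Psi$ is twice the S-divergence [20] between $B$ and $I$. Its $i$th term is nonnegative and lies between $|\log\lambda_i|-\log4$ and $|\log\lambda_i|$. Diagonalizing $B$ also gives
$$|g|^2\le Q(B,g)\le\det(I+B)|g|^2\le4^ne^{\Psi(B)}|g|^2. \tag{14}$$

The next lemma shows that a step which reduces $\Psi$ only slightly must contract $Q$ strongly.

*Lemma 3.4:* There are $C_1\ge1$ and $\delta_0>0$ such that the following holds for all small enough $x\ne0$ and all symmetric positive definite $B$. For each step $(x,B)\mapsto(x_+,B_+)$ of Algorithm 1 there is $\delta\ge0$ with
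$$\Psi(B_+)\le\Psi(B)-\delta+C_1\varepsilon, \tag{15}$$
$$Q(B_+,g_+)\le C_1(\delta+\varepsilon)\,Q(B,g). \tag{16}$$
If $\delta\le\delta_0$, then $\alpha=1$ and $|(B-I)u|^2\le C_1(1+\|B\|)\delta$.

*Proof:* We first remove the transport. Put $z=T^Ty$, $\hat g=T^Tg_+$ and
$$N=B-\frac{Buu^TB}{q},\qquad v=\frac{z}{\sqrt{z^Tp}},\qquad B'=N+vv^T.$$
Equations (3) and (4) say that $B_+=T^{-T}B'T^{-1}$. Thus
$$I+B_+=T^{-T}(T^TT+B')T^{-1}.$$
Since $B'$ is positive definite and $T^TT=I+O(\varepsilon)$, the matrix $T^TT+B'$ lies between $(1-O(\varepsilon))(I+B')$ and $(1+O(\varepsilon))(I+B')$. Therefore, uniformly in $B$,
$$\Psi(B_+)=\Psi(B')+O(\varepsilon),\qquad Q(B_+,g_+)=(1+O(\varepsilon))\,Q(B',\hat g). \tag{17}$$

The matrix $N$ is positive semidefinite and $Nu=0$. So $A=I+N$ satisfies $A\succeq I$ and $Au=u$. Write $g=-\gamma u+h$ with $h\perp u$, and put
$$a=g^TA^{-1}g=\gamma^2+h^TA^{-1}h,\qquad r=\gamma^2/a\in(0,1].$$
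The equation $B\eta=-g$ gives $Bu=-(q/\gamma)g$, so that $I+B=A+(q/\gamma^2)gg^T$. The rank-one formulas for the determinant and the inverse yield
$$\det(I+B)=(1+q/r)\det A,\qquad Q(B,g)=a\det A. \tag{18}$$
By Lemma 3.3, $v=u+O(\varepsilon)$. As $\|A^{-1}\|\le1$ and $A^{-1}u=u$,
$$\det(I+B')=(1+v^TA^{-1}v)\det A=(2+O(\varepsilon))\det A. \tag{19}$$
The BFGS determinant formula [8] gives
$$\det B'=\frac{z^Tp}{p^TBp}\det B=\frac{1+O(\varepsilon)}{q}\det B.$$
Hence $\Psi(B')=\Psi(B)-\delta+O(\varepsilon)$, where
$$\delta=\log\frac{(1+q/r)^2}{4q}=\log\frac{(q+r)^2}{4qr}+\log\frac1r. \tag{20}$$
Both terms on the right are nonnegative. With (17), this proves (15).

Next, $\hat g=h+(|p|-\gamma)u+O(\varepsilon\gamma)$ and $I+B'\succeq A$. It follows that
$$\hat g^T(I+B')^{-1}\hat g\le2(a-\gamma^2)+2(|p|-\gamma)^2+O(\varepsilon^2\gamma^2).$$
Using (17)–(19) and $\gamma^2\le a$, we obtain
$$\frac{Q(B_+,g_+)}{Q(B,g)}=O\Big(1-r+\big(|p|/\gamma-1\big)^2+\varepsilon^2\Big). \tag{21}$$

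By (20), $1-r\le\delta$ and $(q-r)^2/(4qr)\le e^\delta-1$. For $\delta\le1$ these imply $(q-1)^2=O(\delta)$. Choose $\delta_0\le1$ so that $\delta\le\delta_0$ forces $|q-1|\le\beta$.

If $\delta\le\delta_0$, then $\alpha=1$ by Lemma 3.3(c). Hence $|p|/\gamma=1/q$, and the ratio (21) is $O(\delta+\varepsilon)$. If $\delta>\delta_0$, then $|p|\le4\gamma$ shows that the ratio is $O(1)$, hence $O(\delta)$. This proves (16).

Finally,
$$(B-I)u=(q-1)u-(q/\gamma)h,\qquad |h|^2\le\|A\|\,\gamma^2(1/r-1).$$
Since $\|A\|\le1+\|B\|$, the last assertion follows. ∎

*Proof of Theorem 3.2:* By (11), both lemmas apply at every step if $U$ is small. The only critical point in the ball is $x^*$, so we may assume that the run is infinite.

Put $\Psi_k=\Psi(B_k)$ and $S_k=\sum_{j<k}\varepsilon_j$. The eigenvalues of $B_k$ and $\mathcal B_k$ agree up to constant factors, so $\Psi_0=O(K)$. Summing (15) gives
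$$\Psi_k+\sum_{j<k}\delta^{(j)}\le\Psi_0+C_1S_k, \tag{22}$$
where $\delta^{(j)}$ is the value of $\delta$ at step $j$. Now multiply the inequalities (16) and apply the arithmetic–geometric mean inequality. With (9), (14) and $C_2=C_1(C_1+1)$, the result is
$$|x_k|^2\le4^{n+2}e^{\Psi_0}\Big(\frac{C_2(\Psi_0+S_k)}{k}\Big)^k|x_0|^2. \tag{23}$$

Shrink $U$ so that $(2|x_0|)^\nu\le1/(8eC_2)$ on $U$. This choice does not involve $\mathcal B_0$. By (11), $S_k\le k/(8eC_2)$. For $k\ge k_0=\lceil8eC_2(1+\Psi_0)\rceil$, the fraction in (23) is then at most $1/(4e)$, and $e^{\Psi_0}\le e^k$. Thus
$$|x_k|\le2^{n+2-k}|x_0|\qquad(k\ge k_0).$$
Consequently $\sum_j\varepsilon_j\le k_0+O(1)=O(K)$.

Insert this bound in (23). Since $|x|$ is comparable to $\operatorname{dist}(x,x^*)$, we obtain (8) for $k\ge\Psi_0$. For $k<\Psi_0=O(K)$, it follows from (11) after enlarging $C$.

By (22), both $\sup_k\Psi_k$ and $\sum_k\delta^{(k)}$ are $O(K)$. The first bound controls the eigenvalues. The second shows that $\delta^{(k)}>\delta_0$ for only $O(K)$ indices. This proves part 2. The last assertion of Lemma 3.4 now gives $\sum d_k^2<\infty$, and (13) proves part 3. ∎

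### C. Arbitrary Starting Points

The uniformity in $\mathcal B_0$ gives a counterpart of Powell's superlinear convergence theorem.

*Corollary 3.5:* Consider an infinite run of Algorithm 1 with any $x_0$, $\mathcal B_0$ and $\Delta\in(0,\infty]$. Suppose that it has an accumulation point $x^*$ satisfying Assumption 3.1, and that $\|\alpha_k\eta_k\|\le\Delta_*$ for large $k$. Then $\alpha_k=1$ eventually, $D_k\to0$, and $x_k\to x^*$ Q-superlinearly.

*Proof:* Some tail is a run with cap $\min(\Delta,\Delta_*)$ that starts in the corresponding $U$. ∎

Section IV shows that convergence itself needs a safeguard. A standard test for gradient-related directions (compare [2]) is enough. Fix $\vartheta\in(0,1)$, and put $\tau_k=\|\operatorname{grad}f(x_k)\|$ and $\Delta_k=\min(1,\sqrt{\tau_k})$. The *restarted algorithm* differs from Algorithm 1 in two ways.

- It resets $\mathcal B_k=\mathrm{id}$ and recomputes $\eta_k$ if the preceding update broke down or if
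$$-\langle\operatorname{grad}f(x_k),\eta_k\rangle<\vartheta\Delta_k\tau_k\max(\|\eta_k\|,\tau_k). \tag{24}$$
- It finds $\alpha_k$ by halving, starting from $\min(1,\Delta_k/\|\eta_k\|)$, until (1) holds.

*Corollary 3.6:* Let $\{f\le f(x_0)\}$ be compact and let $\mathcal T$ be any transport. The restarted algorithm either stops at a critical point or satisfies $\tau_k\to0$. In the second case, if an accumulation point satisfies Assumption 3.1, then there are finitely many restarts and the conclusions of Corollary 3.5 hold.

*Proof:* Put $w_k=\vartheta\Delta_k\tau_k$. The direction actually used violates (24). Hence both $\|\eta_k\|$ and $-\langle\operatorname{grad}f(x_k),\eta_k\rangle/\|\eta_k\|$ are at least $w_k$.

The second derivatives of $f\circ R_x$ on the unit ball are bounded uniformly over the level set, and $\tau_k$ is bounded. Backtracking therefore returns a step of length at least $cw_k$, for some $c>0$. By (1), $f$ decreases by at least $c_1cw_k^2$. Thus $w_k$, $\tau_k$ and $\Delta_k$ tend to zero.

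Let $x^*$ be an accumulation point as stated. Eventually $\Delta_k\le\Delta_*$, so (11), applied to tails, gives $x_k\to x^*$. For large $k$, a unit step that is admissible for the cap $\Delta_*$ has length $O(\tau_k)\le\Delta_k$ by Lemma 3.3(a). It is therefore tried and accepted. So, between late restarts, the method is Algorithm 1 with cap $\Delta_*$.

After a late restart, Theorem 3.2 applies with $K=1$. There is then no breakdown, and the eigenvalues stay in $[e^{-C},e^C]$. Once $\vartheta\Delta_k<e^{-2C}$, test (24) cannot cause another restart. Hence the restarts are finite in number, and Corollary 3.5 applies to a tail. ∎

## IV. TRANSPORT AND REGULARITY

In this section $M=\mathbb R^2$, $R_x(\eta)=x+\eta$ and $f(x)=|x|^2/2$. As in Dai's nonconvex example [21], we prescribe a rotating orbit and fit the data to it. Here the cost is fixed and the transport is fitted.

### A. A Family of Spirals

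Define the symmetric matrix
$$\mathsf H(\theta)=\begin{pmatrix}\sin^2\theta&-\sin\theta\cos\theta\\-\sin\theta\cos\theta&1\end{pmatrix},\qquad\det\mathsf H(\theta)=\sin^4\theta.$$
Given $r_0>0$, a small $\theta_0>0$ and a sequence $\sigma_k\in\{0,1\}$, put
$$\theta_{k+1}=\theta_k-\sigma_k\theta_k^2,\qquad r_{k+1}=r_k\cos\theta_k.$$
Let $O_k$ be the rotation by $\theta_0+\dots+\theta_{k-1}$, and set
$$x_k=r_kO_ke_1,\qquad B_k^{-1}=O_k\mathsf H(\theta_k)O_k^T. \tag{25}$$
Direct multiplication shows that $\eta_k=-B_k^{-1}x_k$ satisfies
$$x_k+\eta_k=x_{k+1},\qquad\eta_k\perp x_{k+1},\qquad|\eta_k|=r_k\sin\theta_k.$$
The unit step is thus the exact minimizer along $\eta_k$, and it satisfies (1).

*Lemma 4.1:* There are $\bar\theta\in(0,1/2]$, $C_0>0$ and analytic matrix functions $\mathsf T_0,\mathsf T_1$ on $(-\bar\theta,\bar\theta)$ with
$$\|\mathsf T_\sigma(\theta)-I\|\le C_0|\sin\theta|\le1/2$$
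and the following property. Suppose that $\theta_0<\bar\theta$, that $r_0\theta_0\le\Delta$, and that
$$T(x_k,\eta_k)=T_k:=O_{k+1}\mathsf T_{\sigma_k}(\theta_k)O_{k+1}^T\quad\text{for all }k.$$
Then (25) is a run of Algorithm 1 with unit steps, all of which satisfy (1) and (2).

*Proof:* Rotate and scale so that $x_{k+1}=e_1$. With $\theta=\theta_k$ and $t=\tan\theta$, we have $x_k=e_1-te_2$ and $\eta_k=te_2$. For a parameter $\lambda$, put
$$\theta'=\theta-\sigma\theta^2,\qquad b=(\lambda,1)^T,\qquad w=\mathsf H(\theta')b,$$
and define $T$ by
$$Te_1=e_1+t(w-b),\qquad Te_2=w.$$
Then $s=tw$ and $y=tb$. So $y^Ts>0$ and $\mathsf H(\theta')y=s$.

When $y^Ts\ne0$, a symmetric $2\times2$ matrix $H$ with $Hy=s$ is determined by its determinant. Indeed, two such matrices differ by a multiple of $y_\perp y_\perp^T$, where $y_\perp$ is $y$ rotated by a right angle, and the determinant is affine in that multiple with slope $y^Ts$.

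The updated inverse $B_{k+1}^{-1}$ maps $y$ to $s$. Since $\eta_k^TB_k\eta_k=t^2$, its determinant is $\sin^4\theta\,(\det T)^2/(b^Tw)$. It therefore equals $\mathsf H(\theta')$ exactly when
$$F(\lambda,\theta):=\frac1\theta\Big[(\det T)^2-\Big(\frac{\sin\theta'}{\sin\theta}\Big)^4b^Tw\Big]=0.$$
For bounded $\lambda$,
$$T=\begin{pmatrix}1-\lambda\theta&-\theta\\0&1-\lambda\theta\end{pmatrix}+O(\theta^2),\qquad b^Tw=1-2\lambda\theta+O(\theta^2),$$
and $(\sin\theta'/\sin\theta)^4=1-4\sigma\theta+O(\theta^2)$. Hence $F$ extends analytically to $\theta=0$, with $F(\lambda,0)=4\sigma-2\lambda$.

The implicit function theorem gives an analytic root $\lambda_\sigma(\theta)$ with $\lambda_\sigma(0)=2\sigma$. Let $\mathsf T_\sigma(\theta)$ be the corresponding $T$. The stated bound follows from $\mathsf T_\sigma(0)=I$.

Finally, the left side of (2) is $t|T_{21}|/\det T=O(\theta^3)$, while the right side is $c_2t^2$. So (2) holds if $\bar\theta$ is small. ∎

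### B. Sharpness of the Hypotheses

*Theorem 4.2:* For the problem above and any $\Delta\in(0,\infty]$, the following hold.

1. There are an invertible $C^\infty$ transport and a run of Algorithm 1 whose accumulation points form a circle of positive radius about the minimizer.
2. Let $\omega:(0,\infty)\to(0,\infty)$ satisfy $\omega(t)/t\to\infty$ as $t\to0$. There is an invertible continuous transport, smooth for $\eta\ne0$, with $\|T(x,\eta)-I\|\le\omega(|\eta|)$ for $\eta\ne0$, and there is a run with
$$x_k\to0,\qquad|x_{k+1}|/|x_k|\to1,\qquad D_k\to\infty.$$

In both cases every step is a unit step, is an exact line minimization, and satisfies (1) and (2).

*Proof:* For part 1, take $r_0=1$, $\theta_0\le\min(\bar\theta/2,\Delta)$ and $\sigma_k\equiv1$. Then $\theta_k\to0$ and $\sum\theta_k^2=\theta_0$. Also $\sum\theta_k=\infty$, because $\prod_{j<k}(1-\theta_j)=\theta_k/\theta_0\to0$. Thus $r_k$ decreases to a limit $r_\infty\ge1-\theta_0/2$, and the iterates accumulate on the whole circle of that radius.

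On the open set
$$W=\{(x,\eta):1/4<|x|<2,\ |\eta|<|x|\sin\bar\theta\},$$
let $\theta(x,\eta)$ be the signed angle from $x$ to $x+\eta$. Let $O(x,\eta)$ be the rotation taking $e_1$ to $(x+\eta)/|x+\eta|$. Choose a smooth function $\chi$ with values in $[0,1]$ and compact support in $W$, equal to $1$ where $1/2\le|x|\le1$ and $|\eta|\le|x|\sin(\bar\theta/2)$. Then
$$T(x,\eta)=I+\chi\,O\,(\mathsf T_1(\theta)-I)\,O^T$$
is smooth and invertible, and equals $I$ at $\eta=0$. It takes the values required by Lemma 4.1.

For part 2, put $\ell(t)=\inf_{0<t'\le t}\omega(t')/t'$. This function is nonincreasing and tends to $\infty$ as $t\to0$. Take $r_0=1/2$ and $\theta_0<\min(\bar\theta,\Delta)$ with $r_0\ell(\theta_0)\ge4C_0$. Choose $\sigma_k=0$ if $r_k\ell(\theta_k)\ge4C_0$, and $\sigma_k=1$ otherwise. We claim that
$$r_k\ell(\theta_k)\ge2C_0\quad\text{for all }k. \tag{26}$$
If $\sigma_k=1$, let $j<k$ be the last index with $\sigma_j=0$. Since $\sum_i\sigma_i\theta_i^2\le\theta_0$,
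$$r_k/r_j\ge1-\tfrac12(\theta_j^2+\theta_0)\ge\tfrac12.$$
Together with $\ell(\theta_k)\ge\ell(\theta_j)$, this proves (26).

If $\sigma_k$ vanished eventually, then $\theta_k$ would become constant and $r_k\to0$, contradicting (26). So $\sigma_k=1$ infinitely often, and $\theta_k\to0$. At those indices $r_k<4C_0/\ell(\theta_k)$, whence $r_k\to0$.

The lengths $t_k=r_k\sin\theta_k$ decrease strictly to zero. Choose smooth functions $\chi_k$ with values in $[0,1]$, with $\chi_k(t_k)=1$, and with pairwise disjoint supports contained in $(t_k/2,2t_k)$. Define
$$T(x,\eta)=I+\sum_k\chi_k(|\eta|)(T_k-I).$$
This transport is invertible and is smooth for $\eta\ne0$. It is continuous because $T_k\to I$. On the support of $\chi_k$ we have $|\eta|\le2t_k\le\theta_k$, so (26) gives
$$\omega(|\eta|)\ge\tfrac12r_k\sin\theta_k\;\ell(\theta_k)\ge C_0\sin\theta_k\ge\|T_k-I\|.$$
Lemma 4.1 supplies the run. It satisfies $|x_{k+1}|/|x_k|=\cos\theta_k\to1$. Since $(B_k-I)\eta_k=-x_{k+1}$, it also satisfies $D_k=\cot\theta_k\to\infty$. ∎

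In both examples $y_k^Ts_k/|s_k|^2\to1$. A cautious rule that skips the update when this quotient is small would not intervene.

*Corollary 4.3:* Let $\omega$ be concave and increasing with $\omega(0)=0$. Consider all problems that satisfy Assumption 3.1 with $\omega(|\eta|)$ in place of $L|\eta|$ in (7). The following are equivalent:

1. For every such problem, each infinite run of Algorithm 1 with $x_k\to x^*$ and $\|\alpha_k\eta_k\|\to0$ converges Q-superlinearly.
2. $\omega(t)=O(t)$ as $t\to0$.

*Proof:* By concavity, $\omega(t)/t$ is either bounded or tends to $\infty$ as $t\to0$. Apply Corollary 3.5 in the first case and Theorem 4.2 in the second. ∎

## V. TRANSPORT AND SYMMETRY

We now replace (4) by the similarity (5), so that $\mathcal B_k$ need not be self-adjoint. As in [3], we require every step to satisfy also the weak curvature condition
$$\langle\mathcal T_k^{-1}\operatorname{grad}f(x_{k+1}),\eta_k\rangle\ge c_2\langle\operatorname{grad}f(x_k),\eta_k\rangle. \tag{27}$$
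The next proof uses the bounded deterioration method of Broyden, Dennis and Moré [22].

*Theorem 5.1:* Let Assumption 3.1 hold, and let $\Delta\le\Delta_*$ and $\kappa\ge1$. There is a neighborhood $U_\kappa$ of $x^*$ such that this variant is well defined for all $x_0\in U_\kappa$ and all self-adjoint $\mathcal B_0$ with spectrum in $[1/\kappa,\kappa]$. Either it stops at $x^*$, or $\alpha_k=1$ eventually, $\sum D_k^2<\infty$, and $x_k\to x^*$ Q-superlinearly.

*Proof:* Constants may now depend on $\kappa$. Put $H_k=B_k^{-1}$ and $m(H)=\min_{|w|=1}w^THw$. Choose $\mu\ge1$, depending on $\kappa$, with $m(H_0)\ge1/\mu$ and $\|H_0\|\le\mu$. Suppose inductively that
$$m(H_j)\ge\frac1{2\mu},\qquad\|H_j\|\le2\mu\qquad(j\le k). \tag{28}$$

Then $\eta_j$ is a descent direction with $\gamma_j\ge|g_j|/(4\mu^2)$. An admissible step satisfying (27) exists, by Lemma 3.3(c) applied to the direction $\gamma_ju_j$. By (12), every such step has $|p_j|\ge(1-c_2)\gamma_j/2$. So (1) and (9) give $f(x_{j+1})\le(1-c)f(x_j)$ for a constant $c>0$. Hence $\sum_{j\le k}\varepsilon_j=O(|x_0|^\nu)$, uniformly in $k$.

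At step $j$ the transported inverse is
$$\tilde H=TH_j\big(G(x_{j+1})TG(x_j)^{-1}\big)^{-1}=H_j+O(\varepsilon_j).$$
Thus $m(\tilde H)>0$, and (3) is defined. Direct multiplication verifies that the usual inverse formula holds without symmetry:
$$H_{j+1}=V^T\tilde HV+\frac{ss^T}{y^Ts},\qquad V=I-\frac{ys^T}{y^Ts}. \tag{29}$$
With $P_j=I-u_ju_j^T$, Lemma 3.3(b) turns this into
$$H_{j+1}=P_jH_jP_j+u_ju_j^T+O(\varepsilon_j).$$
Therefore
$$m(H_{j+1})\ge\min(1,m(H_j))-O(\varepsilon_j),\qquad\|H_{j+1}\|\le\max(1,\|H_j\|)+O(\varepsilon_j).$$
The errors sum to $O(|x_0|^\nu)$, so (28) extends to $k+1$ when $U_\kappa$ is small.

The matrices $E_j=H_j-I$ satisfy $E_{j+1}=P_jE_jP_j+O(\varepsilon_j)$. In the Frobenius norm this gives
$$\|E_{j+1}\|_F^2\le\|E_j\|_F^2-|E_ju_j|^2+O(\varepsilon_j).$$
Hence $\sum|E_ju_j|^2<\infty$. Since $(B_j-I)u_j=-B_jE_ju_j$ and $\|B_j\|\le2\mu$, we obtain $\sum d_j^2<\infty$ and $q_j\to1$. Lemma 3.3(c) and (13) finish the proof. ∎

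*Example 5.2:* The dependence on $\kappa$ cannot be removed. On $\mathbb R^3$, take $f(x)=|x|^2/2$, $R_x(\eta)=x+\eta$ and the smooth transport
$$T(x,\eta)=\exp\big((e_1^T\eta)(e_2e_3^T+e_3e_2^T)\big).$$
Fix any $\rho\in(0,\Delta)$. Let $x_0=\rho(e_1+e_3)$ and $H_0=\operatorname{diag}(1,\Lambda,1/\Lambda)$, with $\Lambda$ large.

Then $\eta_0=-\rho(e_1+e_3/\Lambda)$, and the unit step satisfies (1) and (2). We have $x_1=\rho(1-1/\Lambda)e_3$, $s=-\rho e_1+O(1/\Lambda)$ and $y^Ts=\rho^2+O(1/\Lambda)$. The other denominator in (3) also tends to $\rho^2$. Since $Vx_1=\rho e_3+O(1/\Lambda)$, formula (29) gives
$$x_1^TH_1x_1=\Lambda\rho^2\,T_{32}(T^{-1})_{23}+O(1)=-\Lambda\rho^2\sinh^2\rho+O(1)<0.$$
So $\eta_1$ is an ascent direction, and no step satisfies (1). The uniformity in Theorem 3.2 thus depends on using (4) rather than (5).

## VI. APPLICATION TO THE UNIT SPHERE

The nonisometric experiment of [3] minimizes $x^TAx$ on the unit sphere, for a symmetric matrix $A$, with
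$$\tilde x=R_x(\eta)=\frac{x+\eta}{|x+\eta|},\qquad\mathcal T_\eta\xi=(I-\tilde x\tilde x^T)\xi.$$
Suppose that the smallest eigenvalue $\lambda_1$ of $A$ is simple, with unit eigenvector $v$. The Hessian at $\pm v$ is the restriction of $2(A-\lambda_1I)$ to $v^\perp$, so Assumption 3.1 holds. Theorem 5.1 then proves local superlinear convergence of the nonisometric method of [3], with capped steps and $c_1<1/2$.

The congruence version is just as easy to implement. Store $\mathcal B_k^{-1}$ as a symmetric ambient matrix $H$ with $Hx_k=0$. Then (4) becomes
$$\tilde H=(I-\tilde x\tilde x^T)\,H\,(I-\tilde x\tilde x^T).$$
For this retraction $\|\eta\|=\tan\operatorname{dist}(x,R_x(\eta))$, so the steps of a convergent run tend to zero. By Corollary 3.5, every infinite run of Algorithm 1 that converges to $\pm v$ does so Q-superlinearly, with no cap needed.

## VII. CONCLUSION

Near a nondegenerate minimizer with Hölder Hessian, RBFGS with congruence and capped steps satisfies the Dennis–Moré condition for every transport that is Lipschitz at the zero step. The neighborhood does not depend on the initial operator, and the rate depends on it only through the logarithms of its eigenvalues. The examples show that the Lipschitz condition cannot be replaced by a weaker concave modulus, that global convergence fails in general without a safeguard, and that the neighborhood is no longer uniform under similarity.
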